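\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{thrm}[subsubsection]{Theorem}
\newtheorem{lemma}[subsubsection]{Lemma}
\newtheorem{prop}[subsubsection]{Proposition}
\newtheorem{coro}[subsubsection]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[subsubsection]{Definition}
\newtheorem{ex}[subsubsection]{Example}

\newcommand{\an}{\mathrm{an}}
\newcommand{\de}{\mathrm{de}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\score}{\mathrm{score}}

\title[Consistent search for marginal independence structures]{Consistent scores and greedy search for the marginal independence structure of Bayesian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

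\begin{document}

\begin{abstract}
The marginal independence structure of a Bayesian network can be estimated by scoring each candidate graph with the likelihood of its maximal DAG, and passing between candidates with the moves of Deligeorgaki, Markham, Misra and Solus.
We determine when this is consistent.
The main tool is a transformational theorem that holds for every DAG, even with hidden and selection variables: if the clique cover of one correct candidate refines that of another, then a monotone sequence of moves joins them through correct candidates, although their models need not be nested.
For faithful, fully observed Gaussian data, we deduce that a penalty is consistent exactly when it increases along the add and merge moves, and that hill climbing from the complete graph is then consistent as well.
The number of edges is such a penalty.
In contrast, BIC is consistent only for $n\le 4$ variables, and it can select $\Theta(n^2)$ false edges when the true graph has $O(n)$ edges.
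\end{abstract}

\maketitle

\section{Introduction}

A directed acyclic graph (DAG) $\D$ on $V=[n]$ forces two variables to be marginally independent exactly when they have no common ancestor.
The remaining pairs are the edges of the \emph{unconditional dependence graph} $\U^\D$.
DAGs that share this graph form an \emph{unconditional equivalence class} (UEC), and the graphs $\U^\D$ are called \emph{UEC-representatives}.
Their structure, and that of the DAGs in a given UEC, is described in \cite{PW94,TIL15,MDMS22}.

Deligeorgaki, Markham, Misra and Solus \cite{DMMS23} connected the set of UEC-representatives by five binomial moves, and used them in an MCMC method called \texttt{GrUES}.
To compare a candidate $\U$ with data, the method fits the model $\M(\U)$ of the maximal DAGs in its UEC.
The best candidate is then chosen by a penalized likelihood such as BIC, or by posterior probability.
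The evidence for this approach in \cite{DMMS23} is empirical.
We ask: \emph{which scores recover $\U^\D$ from a large sample, and do the five moves lead to it?}

For Markov equivalence classes the corresponding answers are classical.
BIC is consistent \cite{Hau88}, and Chickering's proof \cite{Chi02} of Meek's conjecture \cite{Mee97} shows that greedy search finds the optimum.
Chickering and Meek \cite{CM02} extended this to inclusion optimality under hidden variables and selection.
These results are the closest precedent for ours, and we follow their strategy of deriving a statistical guarantee from a transformational theorem.
They rest on chains of nested models, however, and deleting an edge of $\U$ can \emph{increase} the dimension of $\M(\U)$.
The transformational theorem of \cite{MDMS22} concerns DAGs inside one UEC, and the connectivity theorem of \cite{DMMS23} takes no account of the data-generating distribution.
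We know of no earlier consistency result for this search space.
Our contributions are as follows.

\subsection*{Moving between correct models}
Call $\U$ \emph{valid} if all independences of $\M(\U)$ are implied by the data-generating DAG.
In Section~\ref{sec:labelings} we order the UEC-representatives by refinement of their clique covers.
Our main result, Theorem~\ref{thrm:main}, says that any two comparable valid graphs are joined by delete and split moves through valid graphs.
Arbitrary hidden and selection variables are allowed.
When there are none, $\U^\D$ is the least valid graph.

\subsection*{The consistent scores}
In Section~\ref{sec:scores} we classify the consistent penalties (Theorem~\ref{thrm:scores}).
Whenever the global optimum of a score is consistent, so is hill climbing from the complete graph, and $\binom n2$ moves suffice.
In particular, penalizing the edges of $\U$ gives a consistent version of \texttt{GrUES}.
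With hidden variables, the same search ends at an inclusion-minimal valid model.

\subsection*{What BIC estimates}
In Section~\ref{sec:bic} we show that penalizing the dimension of $\M(\U)$ is consistent if and only if $n\le4$, and we find the exact edge penalty needed to repair it.
The failure is shared by Bayesian posteriors with regular priors.
It produces quadratically many false edges in the worst case, and linearly many or more for almost every sparse random DAG.

\section{Labelings and the Refinement Order}
\label{sec:labelings}

This section translates UEC-representatives, their models and their moves into statements about set-valued labels.
We start with the facts on $d$-separation that the proofs require.

\subsection{Preliminaries}
\label{subsec:prelim}

Fix a DAG $\D$ on $V\sqcup H$, where $H$ consists of the unobserved nodes, and a set $H_0\subseteq H$ of selection nodes.
We call $\D$ \emph{fully observed} if $H=\emptyset$.
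For $A,B,C\subseteq V$ with $A\cap B\subseteq C$, we write $A\perp B\mid C$ if $C\cup H_0$ $d$-separates $A\setminus C$ from $B\setminus C$ in $\D$.
Let $\an(A)$ be the set of nodes of $V$ that are ancestors of $A\cup H_0$.
Each node counts as its own ancestor and descendant.

The relation $\perp$ is a compositional graphoid: it satisfies symmetry, decomposition, weak union, contraction, intersection and composition \cite[Chapter~3]{Pea88}.
We need four further properties.
\begin{enumerate}
\item[(P1)] If $x\perp y\mid C$ and $C\subseteq C'\subseteq\an(C\cup\{x,y\})\setminus\{x,y\}$, then $x\perp y\mid C'$.
\item[(P2)] If $A\perp B\mid C$ and $F=\an(F)$, then $A\cap F\perp B\cap F\mid C\cap F$.
\item[(P3)] If $z\perp B\mid C$ and $z\in\an(B)$, then $z\in\an(C)$.
\item[(P4)] Let $x,y,v\notin C$ be distinct. If $x\perp y\mid C$ and $x\perp y\mid C\cup\{v\}$, then $x\perp v\mid C$ or $y\perp v\mid C$.
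\end{enumerate}
The first two follow from the description of $d$-separation as separation in the moral graph of the relevant ancestral set \cite{LDLL90}.
In (P1) that graph is unchanged, and in (P2) it is replaced by a subgraph that avoids $C\setminus F$.
Property (P3) holds because a directed path avoiding $C\cup H_0$ is $d$-connecting.
Property (P4) is weak transitivity \cite[Chapter~3]{Pea88}.

For $v\notin B$, intersection and weak union give a set $\partial(v,B)\subseteq B$, the \emph{Markov boundary}, such that a subset $C\subseteq B$ satisfies $v\perp B\mid C$ if and only if $\partial(v,B)\subseteq C$.

\begin{lemma}
\label{lem:boundary}
Let $v\notin B$.
\begin{enumerate}
\item If $\partial(v,B)\subseteq B'\subseteq B$, then $\partial(v,B')=\partial(v,B)$.
\item If $x,y\in\partial(v,B)$ are distinct and $C=B\setminus\{x,y\}$, then $x\perp y\mid C$ and $x\perp y\mid C\cup\{v\}$ do not both hold.
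\end{enumerate}
\end{lemma}

\begin{proof}
In (1), decomposition gives one inclusion and contraction gives the other.
If both relations in (2) hold, then by (P4) we may assume $x\perp v\mid C$.
Composition and weak union give $x\perp v\mid B\setminus\{x\}$, so $x\notin\partial(v,B)$.
\end{proof}

A DAG $\G$ on $V$ is an \emph{I-map} if each of its $d$-separations holds in $\perp$.
This is the case if and only if, in some topological order of $\G$,
\begin{equation}
\label{eq:ordered}
v\perp\{\text{predecessors of }v\}\mid\pa_\G(v)\qquad\text{for all }v\in V;
\end{equation}
see \cite[Chapter~3]{Pea88} or \cite{LDLL90}.
Any DAG on $V$ that contains an I-map is an I-map.
By \eqref{eq:ordered} and contraction, so is the DAG obtained from an I-map $\G$ by shrinking the parent set of one node $v$ to $\partial(v,\pa_\G(v))$.

\subsection{UEC-representatives as labelings}

By \cite[Section~2.3]{DMMS23}, UEC-representatives $\U$ correspond bijectively to the minimal covers $\E^\U=\{C_1,\dots,C_k\}$ of $V$.
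Two nodes are adjacent when some $C_i$ contains both.
Minimality means that each $C_i$ has a \emph{private} node, one lying in no other $C_j$.
For a fully observed $\D$, the cover of $\U^\D$ consists of the descendant sets $\de(s)$ of the sources $s$ of $\D$.

A \emph{labeling} is any map $S$ from $V$ to the subsets of a finite set.
The labeling of $\U$ is
\[
S_\U(v)=\{i: v\in C_i\}.
\]
A labeling has this form exactly when all labels are nonempty and every singleton occurs as a label.

Given a labeling $S$, let $\G_S$ be the DAG with $u\to v$ whenever $S(u)\subsetneq S(v)$, and with the nodes of each common label joined according to some linear order.
These linear orders affect neither the skeleton nor the v-structures, so all choices give Markov equivalent DAGs.
For $S=S_\U$, inclusion of labels is inclusion of closed neighborhoods.
Hence the DAGs $\G_S$ are the maximal DAGs in the UEC of $\U$ \cite[Theorem~4.4]{TIL15}, \cite[Section~5.1]{DMMS23}, and we denote any of them by $\G_\U$.

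In terms of labels, the moves of \cite[Sections~4 and~5.2]{DMMS23} read as follows.
\begin{itemize}
\item A \emph{delete} (out-of-fiber-delete) removes one element from a label of size at least two. Its inverse is an \emph{add}.
\item A \emph{split} takes two nodes $a,b$ with label $\{i\}$ and replaces $i$ by new elements $i',i''$. Node $a$ gets $\{i'\}$, node $b$ gets $\{i''\}$, and every other label containing $i$ gets both. Its inverse is a \emph{merge}.
\item A \emph{within} move exchanges one element of one label for another, provided that every singleton still occurs.
\end{itemize}

\begin{defn}
We write $\U\preceq\U'$ if each member of $\E^\U$ is contained in a member of $\E^{\U'}$.
We call $\preceq$ the \emph{refinement order}.
\end{defn}

If $\U\preceq\U'$, then $\U$ is a subgraph of $\U'$, so $\preceq$ is a partial order.
Its greatest element is the complete graph $K_n$.
Deleting $i$ from $S_\U(v)$ disconnects $v$ from the private nodes of $C_i$, and a split removes exactly the edge between $a$ and $b$.
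Both moves therefore go strictly down in $\preceq$.

\subsection{Valid labelings}

\begin{defn}
A labeling $S$ is \emph{valid} if $\G_S$ is an I-map.
A UEC-representative $\U$ is \emph{valid} if $S_\U$ is.
We write $d(\U)$ for the number of edges of $\G_\U$, that is, the number of pairs of nodes with comparable labels.
\end{defn}

The graph $K_n$ is always valid.
The next example shows that refinement does not imply inclusion of models.

\begin{ex}
\label{ex:six}
Let $\D$ be the fully observed DAG on $[6]$ with edges $1\to4$, $1\to5$, $3\to5$ and $5\to6$.
In $\U^\D$ the nodes $1,\dots,6$ have labels
\[
\{1\},\quad\{2\},\quad\{3\},\quad\{1\},\quad\{1,3\},\quad\{1,3\},
\]
so $d(\U^\D)=8$.
Changing the label of node $4$ to $\{1,2\}$ is an add move.
It produces a graph $\U'\succ\U^\D$ with a false edge between $2$ and $4$.
Since $\G_{\U'}$ can be chosen to contain $\D$, this graph is valid.
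But node $4$ is no longer comparable with $5$ or $6$, and $d(\U')=7$.
\end{ex}

A set $A\subseteq V$ is an \emph{$S$-ideal} if $v\in A$ and $S(u)\subseteq S(v)$ imply $u\in A$.
We will use the ideals
\[
S[T]=\{u:S(u)\subseteq T\},\qquad
L_v=\{u:S(u)\subsetneq S(v)\},\qquad
J_v=\{u:S(v)\not\subseteq S(u)\},
\]
and we abbreviate $\partial v=\partial(v,L_v)$.
Part (1) below is the known correspondence between transitive DAGs and lattice conditional independence models \cite{AMPT97}.
We include the short proof.

\begin{lemma}
\label{lem:valid}
Let $S$ be a labeling.
\begin{enumerate}
\item $S$ is valid if and only if $A\perp B\mid A\cap B$ for all $S$-ideals $A,B$.
\item If $S$ is valid, then $v\perp J_v\mid L_v$ and $\partial(v,J_v)=\partial v$ for every $v$.
\item If $S$ is valid and $x,y$ have distinct labels that are both maximal among the labels in an $S$-ideal $A$, then $x\perp y\mid A\setminus\{x,y\}$.
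\end{enumerate}
\end{lemma}

\begin{proof}
Ideals are ancestral in $\G_S$, so the moral graph of $A\cup B$ has no edge between $A\setminus B$ and $B\setminus A$.
This gives one direction of (1).
For the other, take a topological order in which nodes of equal label are consecutive.
Given $v$, let $A=S[S(v)]$, and let $B$ consist of the nodes that precede all nodes of label $S(v)$.
Then $A\cap B=L_v$, and \eqref{eq:ordered} follows by decomposition and weak union.

For (2), apply (1) to $S[S(v)]$ and $J_v$, and use Lemma~\ref{lem:boundary}(1).
For (3), apply (1) to the ideals $S[S(x)]$ and $A\cap J_x$, whose union is $A$, and use weak union.
\end{proof}

We can now locate the true graph among the valid ones.

\begin{prop}
\label{prop:least}
If $\D$ is fully observed, then $\U^\D$ is valid, and $\U^\D\preceq\U$ for every valid $\U$.
\end{prop}

\begin{proof}
The labels of $\U^\D$ weakly increase along the edges of $\D$.
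Breaking ties by a topological order of $\D$ makes $\D$ a subgraph of $\G_{\U^\D}$, so $\U^\D$ is valid.

Let $\U$ be valid with labeling $S$, and let $s$ be a source of $\D$.
Choose $w\in\de(s)$ with $S(w)$ minimal, so that $L_w\cap\de(s)=\emptyset$.
Any other $u\in\de(s)$ is joined to $w$ by a path without colliders inside $\de(s)$, and $L_w$ does not block this path.
By Lemma~\ref{lem:valid}(2), $u\notin J_w$; that is, $S(w)\subseteq S(u)$.
Thus $\de(s)\subseteq C_i$ for every $i\in S(w)$.
\end{proof}

\section{Moving between Valid UECs}
\label{sec:moving}

We now prove the transformational theorem.
Throughout this section $\D$ may have hidden and selection nodes.
We first give a criterion for shrinking one label, then show that some node always meets it, and finally return to UEC-representatives.

\subsection{Lowering a label}

Fix a valid labeling $S$.

\begin{lemma}
\label{lem:lower}
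If $T'\subsetneq S(v)$ and $\partial v\subseteq S[T']$, then changing the label of $v$ to $T'$ gives a valid labeling $S'$.
\end{lemma}

\begin{proof}
Choose $\G_S$ with $v$ first among the nodes of its label, so that $\pa(v)=L_v$.
Shrinking this parent set to $\partial v$ gives an I-map.
In it, the parents of $v$ have labels contained in $T'$, and the children of $v$ have labels strictly containing $T'$.
It is therefore a subgraph of $\G_{S'}$, if we put $v$ last among the nodes of label $T'$.
\end{proof}

A valid labeling may disagree with the ancestral order of $\D$.
Call a node $z$ \emph{displaced} if $z\in\an(B)\setminus B$ for some $S$-ideal $B$.
Such nodes have boundaries of a special form.

\begin{lemma}
\label{lem:displaced}
If $z$ is displaced and $\partial z\neq\emptyset$, then the labels of the nodes in $\partial z$ have a greatest element.
\end{lemma}

\begin{proof}
An ideal that omits $z$ lies in $J_z$, so $z\in\an(J_z)$.
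Lemma~\ref{lem:valid}(2) and (P3) give $z\in\an(\partial z)$.
Let $A\subseteq L_z$ be the ideal generated by $\partial z$, so that $\partial(z,A)=\partial z$.
Suppose that $x,y\in\partial z$ have distinct maximal labels.
By Lemma~\ref{lem:valid}(3), $x\perp y\mid A\setminus\{x,y\}$.
By (P1), we may add $z$ to the conditioning set.
This contradicts Lemma~\ref{lem:boundary}(2).
\end{proof}

For displaced $z$ we write $M_z$ for this greatest label, with $M_z=\emptyset$ if $\partial z=\emptyset$.
In either case $\partial z\subseteq S[M_z]$.

\subsection{Finding a node to lower}

The next proposition is the central step.
The notation $L_v$, $J_v$, $\partial v$, $M_z$ and the word ``displaced'' always refer to $S$.

\begin{prop}
\label{prop:key}
Let $R\ne S$ be valid labelings with $R(u)\subseteq S(u)$ for all $u$.
Then there are a node $v$ and a set $T'$ such that
\[
R(v)\subseteq T'\subsetneq S(v)\qquad\text{and}\qquad\partial v\subseteq S[T'].
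\]
\end{prop}

\begin{proof}
Call such a node \emph{lowerable}, and suppose that there is none.
Let $T$ be minimal among the labels $S(u)$ with $R(u)\ne S(u)$.
Put
\begin{align*}
L&=\{u: S(u)\subsetneq T\},\\
Y&=\{u: R(u)\subsetneq S(u)=T\},\\
Z&=\{u\in\an(S[T])\setminus S[T]: R(u)\subseteq T\}.
\end{align*}
Then $Y\neq\emptyset$, the labelings $R$ and $S$ agree on $L$, and
\begin{equation}
\label{eq:three}
\{u\in\an(S[T]): R(u)\subsetneq T\}\subseteq L\cup Y\cup Z.
\end{equation}

\emph{Step 1: the nodes of $Z$ do not affect boundaries.}
We claim that for $v\in Y$,
\begin{equation}
\label{eq:stable}
\partial(v,B)=\partial v\qquad\text{whenever }\partial v\subseteq B\subseteq L\cup Z.
\end{equation}
Let $z\in Z$.
Then $z$ is displaced and $S(z)\not\subseteq T$.
In particular $S(z)\ne\emptyset$, so $M_z\subsetneq S(z)$.
If $T\subseteq M_z$, then $R(z)\subseteq M_z$ and $z$ is lowerable.
Hence $T\not\subseteq M_z$.

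It follows that $B'=L\cup S[M_z]$ lies in $J_v$, and so $v\perp B'\mid L$ by Lemma~\ref{lem:valid}(2).
Also $\partial z\subseteq B'$ and $B'\cup\{v\}\subseteq J_z$, so the same lemma gives $v\perp z\mid B'$.
Contraction and decomposition yield $v\perp z\mid L$.
By composition, $v\perp Z\mid L$.
Two applications of Lemma~\ref{lem:boundary}(1) now give $\partial(v,L\cup Z)=\partial v$ and then \eqref{eq:stable}.

\emph{Step 2: the choice of a node.}
We select $v\in Y$ as follows.
\begin{enumerate}
\item[(I)] If $Y\cap\an(L)\ne\emptyset$, take $v$ in this set with $R(v)$ minimal. Then $v$ is displaced.
\item[(II)] Otherwise, let $v$ be the first node of $Y$ in a topological order of $\D$. Then $Y\cap\an(L\cup\{v\})=\{v\}$.
\end{enumerate}
Write $Q=R(v)$, and let $T_1,\dots,T_r\subsetneq T$ be the distinct maximal labels in $\partial v$.
As $v$ cannot be lowered to $Q$, we have $r\geq1$ and may assume $T_1\not\subseteq Q$.
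As $v$ cannot be lowered to $T_1$,
\begin{equation}
\label{eq:dichotomy}
Q\not\subseteq T_1\qquad\text{or}\qquad r\ge2.
\end{equation}
In case (I), Lemma~\ref{lem:displaced} gives $r=1$, and hence $Q\not\subseteq T_1$.

Define
\begin{gather*}
A=S[T_1]\cup\dots\cup S[T_r],\qquad F=\an(A\cup\{v\}),\\
I_1=R[T_1],\qquad I_2=R[Q]\cup R[T_2]\cup\dots\cup R[T_r],\\
C=I_1\cap I_2\cap F,\qquad B=(A\cup C)\setminus\{v\}.
\end{gather*}
Note that $\partial v\subseteq A\subseteq L$ and $B\cup\{v\}\subseteq(I_1\cup I_2)\cap F$.
Since $I_1$ and $I_2$ are $R$-ideals and $R$ is valid, Lemma~\ref{lem:valid}(1) and (P2) give
\begin{equation}
\label{eq:sep}
I_1\cap F\perp I_2\cap F\mid C.
\end{equation}

We check that $B\subseteq L\cup Z$.
By \eqref{eq:three}, it suffices to show that $Y\cap C\subseteq\{v\}$.
In case (II), this holds because $Y\cap F=\{v\}$.
In case (I), we have $F\subseteq\an(L)$, and any $u\in Y\cap C$ would satisfy $R(u)\subseteq T_1\cap Q\subsetneq Q$, contrary to the choice of $v$.
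Therefore \eqref{eq:stable} applies, and $\partial(v,B)=\partial v$.

\emph{Step 3: the contradiction.}
Choose $x\in\partial v$ with label $T_1$.
Since $R(x)=S(x)$, we have $x\in I_1\setminus I_2$.

Suppose first that $Q\not\subseteq T_1$.
Then $v\in I_2\setminus I_1$.
Decomposition and weak union applied to \eqref{eq:sep} give $x\perp v\mid B\setminus\{x\}$.
This contradicts $x\in\partial(v,B)$.

Suppose instead that $Q\subseteq T_1$, so that $v\in C$.
By \eqref{eq:dichotomy} there is $y\in\partial v$ with label $T_2$, and $y\in I_2\setminus I_1$.
Now \eqref{eq:sep} gives
\begin{equation}
\label{eq:withv}
x\perp y\mid (B\setminus\{x,y\})\cup\{v\}.
\end{equation}
On the other hand, $x\perp y\mid A\setminus\{x,y\}$ by Lemma~\ref{lem:valid}(3) for $S$.
Each $z\in B\setminus A$ lies in $F=\an(A)\cup\an(v)$, and satisfies $z\perp v\mid A$ because $\partial(v,B)\subseteq A$.
By (P3), each such $z$ lies in $\an(A)$.
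Then (P1) gives $x\perp y\mid B\setminus\{x,y\}$.
Together with \eqref{eq:withv}, this contradicts Lemma~\ref{lem:boundary}(2).
\end{proof}

\subsection{The transformational theorem}

Proposition~\ref{prop:key} supplies the delete moves.
Splits account for the change in the number of cliques.

\begin{thrm}
\label{thrm:main}
Let $\D$ be a DAG, possibly with hidden and selection nodes, and let $\U\preceq\U'$ be valid UEC-representatives.
Then there is a sequence of valid UEC-representatives
\[
\U'=\U_0\succ\U_1\succ\dots\succ\U_m=\U,\qquad m\le|E^{\U'}|-|E^{\U}|,
\]
in which each graph is obtained from the preceding one by a delete or a split.
\end{thrm}

\begin{proof}
Each of these moves removes an edge.
By induction it suffices, when $\U\ne\U'$, to find one move from $\U'$ to a valid graph $\U''\succeq\U$.

Write $\E^\U=\{C_j\}$ and $\E^{\U'}=\{C'_i\}$, and choose a map $f$ with $C_j\subseteq C'_{f(j)}$ for all $j$.
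Put $S=S_{\U'}$ and $R(v)=f(S_\U(v))$, so that $\emptyset\ne R(v)\subseteq S(v)$.
Every $R$-ideal is an $S_\U$-ideal.
Hence $R$ is valid by Lemma~\ref{lem:valid}(1).

Suppose that $R\ne S$, and take $v$ and $T'$ from Proposition~\ref{prop:key}.
We may enlarge $T'$ until it omits just one element of $S(v)$.
As $T'\ne\emptyset$, changing the label of $v$ to $T'$ is a delete move.
The resulting graph $\U''$ is valid by Lemma~\ref{lem:lower}.
Its labels still contain those of $R$, so $f$ witnesses $\U\preceq\U''$.

Suppose that $R=S$.
Then $f$ is surjective, and it is not injective because $\U\ne\U'$.
Choose $j\ne j'$ with $f(j)=f(j')=i$, and private nodes $a\in C_j$ and $b\in C_{j'}$ of $\U$.
Both have label $\{i\}$ in $\U'$.
Let $\U''$ be obtained by splitting them, which replaces $C'_i$ by $C'_i\setminus\{a\}$ and $C'_i\setminus\{b\}$.
No member of $\E^\U$ contains both $a$ and $b$, so $\U\preceq\U''$.
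Choose $\G_{\U'}$ with $a$ first and $b$ second among the nodes of label $\{i\}$, so that $\pa(b)=\{a\}$.
Validity of $\U$ gives $a\perp b\mid\emptyset$.
Hence removing $a\to b$ leaves an I-map, and this I-map is $\G_{\U''}$.
\end{proof}

If $\D$ has no edges, then every UEC-representative is valid.
This identifies the order generated by the moves.

\begin{coro}
\label{coro:order}
We have $\U\preceq\U'$ if and only if a sequence of adds and merges takes $\U$ to $\U'$.
\end{coro}

\section{Consistent Scores}
\label{sec:scores}

We now apply Theorem~\ref{thrm:main} to estimation.
The number of variables $n$ is fixed and the sample size $N$ grows.
In this section, ``with high probability'' means with probability tending to $1$ as $N\to\infty$.

\subsection{Classifying the penalties}

Let $\M(\U)$ be the set of centered nonsingular Gaussian distributions that are Markov to $\G_\U$.
It is a smooth model of dimension $n+d(\U)$.
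Let $\ell_N(\U)$ be its maximized log-likelihood for $N$ independent draws from a centered nonsingular Gaussian $P$.
This is the exact likelihood of the equivalence class fitted in \cite[Section~6.1]{DMMS23}; our statements concern this likelihood rather than any particular implementation.
Given a real function $\rho$ on UEC-representatives, put
\[
\score_N(\U)=\ell_N(\U)-\lambda_N\,\rho(\U),\qquad\text{where }\lambda_N\to\infty\text{ and }\lambda_N/N\to0.
\]

We say that $P$ is \emph{faithful} to $\D$ if its conditional independences are exactly the relations $\perp$.
In that case, $P\in\M(\U)$ if and only if $\U$ is valid.
Generic linear Gaussian parameters for a fully observed DAG give a faithful distribution \cite[Theorem~3.2]{SGS00}.
The following standard estimate applies to models that are not nested.

\begin{lemma}
\label{lem:rank}
Let $P$ be faithful to $\D$.
Suppose that $\U$ is valid, and that $\U'$ is either not valid or satisfies $\rho(\U')>\rho(\U)$.
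Then $\score_N(\U)-\score_N(\U')\to\infty$ in probability.
\end{lemma}

\begin{proof}
For a positive definite matrix $\Sigma$, let
\[
\Delta_\U(\Sigma)=\tfrac12\Big(\sum_{v}\log\sigma_{v\mid\pa(v)}-\log\det\Sigma\Big),
\]
where $\sigma_{v\mid\pa(v)}$ is the conditional variance of $v$ given its parents in $\G_\U$.
This function is smooth and nonnegative, and it vanishes exactly on $\M(\U)$.
If $\widehat\Sigma$ is the sample covariance, then $\ell_N(K_n)-\ell_N(\U)=N\Delta_\U(\widehat\Sigma)$.
The error in $\widehat\Sigma$ is $O_P(N^{-1/2})$, and the gradient of $\Delta_\U$ vanishes at its zeros.
So the difference of log-likelihoods is $O_P(1)$ for a valid graph, and is asymptotic to a positive multiple of $N$ otherwise.
The conditions on $\lambda_N$ finish the proof.
\end{proof}

By \emph{hill climbing} we mean making any of the five moves that strictly increases the score, until no such move remains.

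\begin{thrm}
\label{thrm:scores}
The following are equivalent for a penalty $\rho$.
\begin{enumerate}
\item $\rho$ strictly increases along every add and every merge.
\item For every fully observed DAG $\D$ on $V$ and every faithful $P$, with high probability $\U^\D$ is the unique maximizer of $\score_N$.
\item For every such $\D$ and $P$, with high probability every run of hill climbing from $K_n$ ends at $\U^\D$.
\end{enumerate}
When they hold, (3) remains true if only deletes and splits are used.
The search then makes at most $\binom n2-|E^{\U^\D}|$ moves and $O(n^4)$ score evaluations.
\end{thrm}

\begin{proof}
Assume (1).
By Corollary~\ref{coro:order}, $\rho$ is strictly increasing for $\preceq$.
Proposition~\ref{prop:least} and Lemma~\ref{lem:rank} then give (2).
With high probability, all of the finitely many score differences in Lemma~\ref{lem:rank} are positive.
On this event, hill climbing from $K_n$ visits only valid graphs.
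By Theorem~\ref{thrm:main} and Proposition~\ref{prop:least}, each valid graph other than $\U^\D$ admits an improving delete or split.
This proves (3).
The last assertions follow because each delete or split removes an edge, and at most $n^2$ of them are available at any graph.

Now suppose that (1) fails, so that an add or merge takes some $\U$ to $\U'$ with $\rho(\U')\le\rho(\U)$.
Pick a private node $s_j$ in each $C_j\in\E^\U$.
If the move adds $i$ to the label of $v$, pick nodes that are also private in $\U'$, so that none of them is $v$.
Let $\D$ have the edges $s_j\to u$ for $u\in C_j\setminus\{s_j\}$.
Then $\U^\D=\U$.
Form $\D'$ by inserting the edge $s_i\to v$ in the case of an add, and an edge between the two merged sources in the case of a merge.
Then $\U^{\D'}=\U'$.
Thus any $P$ faithful to $\D$ lies in both $\M(\U)$ and $\M(\U')$.

Let $\Pi$ and $\Pi'$ be the orthogonal projections, in the Fisher metric, onto the tangent spaces of these two models at $P$.
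The usual quadratic expansion of the likelihood \cite[Chapter~16]{vdV98} shows that
\[
2\big(\ell_N(\U')-\ell_N(\U)\big)\longrightarrow\|\Pi'\xi\|^2-\|\Pi\xi\|^2
\]
in distribution, where $\xi$ is standard Gaussian.
Varying the coefficient of the inserted edge gives a curve through $P$ in $\M(\U')$.
Along this curve, the covariance of the two endpoints of the edge has nonzero derivative, whereas it vanishes identically on $\M(\U)$.
The limiting quadratic form is therefore positive at the tangent vector of the curve, and so on an open set.
Consequently $\score_N(\U')>\score_N(\U^\D)$ with probability bounded away from zero for large $N$.
Since $\U'$ is one move from $\U^\D$, both (2) and (3) fail.
\end{proof}

We call $\rho$ \emph{consistent} if it satisfies these conditions.
The edge count $\rho(\U)=|E^\U|$ is consistent.

\subsection{Hidden variables and MCMC}

With hidden variables, the true marginal independences need not be those of any DAG on $V$.
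Theorem~\ref{thrm:main} still gives a guarantee, which is stronger than inclusion optimality among the models $\M(\U)$.

\begin{coro}
\label{coro:hidden}
Let $P$ be faithful to a DAG with hidden and selection nodes, and let $\rho$ be consistent.
With high probability, the possible endpoints of hill climbing from $K_n$ by deletes and splits are exactly the $\preceq$-minimal valid graphs.
For such an endpoint $\U$, there is no $\U'$ with $P\in\M(\U')\subsetneq\M(\U)$.
\end{coro}

\begin{proof}
By Lemma~\ref{lem:rank}, with high probability a delete or split from a valid graph improves the score exactly when its result is valid.
The first claim now follows from Theorem~\ref{thrm:main}.
For the second, if $\M(\U')\subseteq\M(\U)$, then $\U$ is valid for the fully observed DAG $\G_{\U'}$.
Proposition~\ref{prop:least} then gives $\U'\preceq\U$.
\end{proof}

Next consider the Metropolis--Hastings chain with target proportional to $e^{\ell_N(\U)}$ times a prior, as in \texttt{GrUES}.
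If the prior is positive and does not depend on $N$, the target cannot concentrate on any $\U^\D\ne K_n$, since $\ell_N(K_n)\ge\ell_N(\U^\D)$.
An edge penalty removes this obstruction.

\begin{coro}
\label{coro:mcmc}
Let $P$ be faithful to a fully observed DAG $\D$, and take the prior proportional to $e^{-\lambda_N|E^\U|}$.
Then the target mass of $\U^\D$ tends to $1$ in probability.
If the chain $(\U_t)$ starts at $K_n$ and proposes each available move with probability at least a fixed $q>0$, then for every $t\geq 1$,
\[
\liminf_{N\to\infty}\Pr\big(\U_t=\U^\D\big)\ge1-\frac{1}{qt}\binom n2.
\]
\end{coro}

\begin{proof}
The first claim follows from Proposition~\ref{prop:least} and Lemma~\ref{lem:rank}.
By that lemma, the acceptance probability tends to $0$ for any proposal from a valid graph to a graph that is invalid or has more edges.
So over $t$ steps, with high probability, the chain agrees with the one that rejects all such proposals.
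Likewise, with high probability every valid delete or split has acceptance probability $1$.
In the modified chain, $\U^\D$ is absorbing and the number of edges never increases.
By Theorem~\ref{thrm:main}, at any other state this number decreases with probability at least $q$.
The expected absorption time is thus at most $\binom n2/q$, and Markov's inequality applies.
\end{proof}

\subsection{The role of the hypotheses}

Three examples mark the limits of these results.
In the first two, $\rho$ is any consistent penalty.
The first shows that the starting graph matters.

\begin{ex}
Let $\D_0$ have the edges $a\to x\leftarrow c\to y\leftarrow b$.
Let $\D$ also have the edge $a\to b$, and give it generic parameters.
No split or merge is available at $\U^{\D_0}$, and every other move changes only the label of $x$ or $y$.
So this graph and its neighbors differ only in their models for $(X_x,X_y)$ given $(X_a,X_b,X_c)$.
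If the conditional model of a neighbor is incorrect, that neighbor loses log-likelihood of order $N$.
If it is correct, the neighbor is valid for $\D_0$.
It then has a larger penalty by Proposition~\ref{prop:least}, and gains only $O_P(1)$ in log-likelihood.
Thus the invalid graph $\U^{\D_0}$ is a local maximum with high probability.
\end{ex}

In \cite{CM02}, backward search over Markov equivalence classes is inclusion optimal with no faithfulness assumption.
The second example shows that Theorem~\ref{thrm:main} fails for general Gaussian distributions, even when their marginal independences are exactly those of $\D$.

\begin{ex}
Let $s,t,t',a,b,\varepsilon,\varepsilon'$ be independent standard Gaussians, and set
\[
w=s+t+a+b+\varepsilon,\qquad w'=s+t'+a-b+\varepsilon'.
\]
The law $P$ of $(s,t,t',a,b,w,w')$ is Markov to the DAG $\D$ of these equations.
Its nonzero covariances are exactly the edges of $\U^\D$.
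Let $\U\succ\U^\D$ give these seven nodes the labels
\[
\{1\},\quad\{2\},\quad\{3\},\quad\{1,2,3\},\quad\{1,2,3\},\quad\{1,2\},\quad\{1,3\}.
\]
Since $a+b$ and $a-b$ are independent, $P\in\M(\U)$.
No split is available.
A delete at $w$ or $w'$ would make it independent of one of its summands.
A delete at $a$ or $b$ would make it independent of $w$ or $w'$ given two of $s,t,t'$.
None of these independences holds in $P$.
\end{ex}

Finally, one could replace $\M(\U)$ by the covariance graph model, which only sets the covariances of nonadjacent nodes to zero.
Its dimension is $n+|E^\U|$, so its BIC has a consistent global optimum.
However, correct models can then be spurious local optima.

\begin{ex}
Take as nodes the seven points and seven lines of the Fano plane.
Let $\D$ be complete on the points, with the lines isolated.
Let $\E^\U$ have one member for each line, consisting of that line and its three points.
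Then $\U$ strictly contains $\U^\D$, so its covariance graph model is correct.
No split or merge is available, and an add increases the dimension.
A delete or within move takes a point out of the clique of one of its lines.
It thereby loses a true edge, because no other member of $\E^\U$ contains both remaining points of that line.
So $\U$ is a local maximum with high probability.
\end{ex}

\section{What BIC Estimates}
\label{sec:bic}

Up to an additive constant, BIC is the score with $\rho=d$ and $\lambda_N=\frac12\log N$.
We first test it against Theorem~\ref{thrm:scores}, and then measure how far its limit can be from $\U^\D$.
All DAGs in this section are fully observed.

\subsection{The exact correction}

The penalties in \cite[Section~6.1]{DMMS23} are norms of adjacency matrices.
For the $\ell_0$ penalty, it is essential whether one counts the edges of $\U$ or the edges of the DAG being fitted.

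\begin{thrm}
\label{thrm:bic}
For $c\ge0$, the penalty $d(\U)+c\,|E^\U|$ is consistent if and only if $c>n-5$.
In particular, BIC is consistent if and only if $n\le4$.
\end{thrm}

\begin{proof}
A merge increases both $d$ and the edge count by one.
Consider an add that changes the label of $v$ from $T$ to $T\cup\{i\}$.
A private node of $C_i$ becomes both adjacent to $v$ and comparable with it.
The nodes that cease to be comparable with $v$ are those whose label strictly contains $T$ and omits $i$.
If there are none, the penalty increases.
Otherwise, the cover has at least three members, and so there are three private nodes other than $v$.
None of these is among the lost nodes.
Hence at most $n-4$ comparabilities are lost, and the penalty changes by at least $1-(n-4)+c$.

For $n\ge5$ this bound is attained.
Take three nodes with labels $\{1\},\{2\},\{3\}$, a further node $v$ with label $\{1\}$, and $n-4$ nodes with label $\{1,3\}$, and add $2$ to the label of $v$.
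Now apply Theorem~\ref{thrm:scores}.
\end{proof}

The nuclear norm is not consistent in general either, whether it is applied to the adjacency matrix of $\U$ or to that of the essential graph of $\G_\U$.
To see this, let $W$ be the Sylvester Hadamard matrix of order $m\ge128$, and let $J$ be the all-ones matrix.
Take $m$ private nodes, and $m$ further nodes whose labels have incidence matrix $(J+W)/2$.
This matrix is a submatrix of both adjacency matrices, so their nuclear norms are at least $(m^{3/2}-m)/2$.
That exceeds the value $4m-2$ at the greatest element $K_{2m}$.

\subsection{The number of false edges}

\begin{defn}
A \emph{BIC-limit} of $\D$ is a valid UEC-representative that minimizes $d$.
An edge is \emph{false} if it is not an edge of $\U^\D$.
\end{defn}

For faithful data, Lemma~\ref{lem:rank} shows that BIC selects a BIC-limit with probability tending to $1$.
A Bayesian posterior also concentrates on the BIC-limits, if it is built from a fixed positive prior on graphs and proper, smooth, positive parameter densities.
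Indeed, the log marginal likelihood is at most $\ell_N(\U)$, and for valid $\U$ it equals $\ell_N(\U)-\frac12(n+d(\U))\log N+O_P(1)$ \cite{Hau88}.
In Example~\ref{ex:six}, both methods therefore reject the true graph with probability tending to $1$.
The error can be far larger than one edge.

\begin{thrm}
\label{thrm:quadratic}
For every $r\ge1$, there is a DAG $\D$ on $n=6r+4$ nodes, with components of size at most six, such that $\U^\D$ has $15r$ edges and every BIC-limit of $\D$ has at least $2r(r+1)\sim n^2/18$ false edges.
\end{thrm}

\begin{proof}
Let $\D$ consist of four isolated nodes $t_1,\dots,t_4$ and $r$ disjoint blocks.
Each block has nodes $a,a',x_1,\dots,x_4$ and the nine edges $a\to a'$, $a\to x_j$, $a'\to x_j$.

Let $\U$ be valid with labeling $S$, and fix a block.
By Lemma~\ref{lem:valid}(1), nodes $u,v$ with incomparable labels are separated by $S[S(u)\cap S(v)]$.
So nodes adjacent in $\D$ have comparable labels.
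Let $T$ be the larger of $S(a)$ and $S(a')$.
Then every label in the block is comparable with $T$.
Any set that separates $x_j$ from $x_l$ contains $a$ and $a'$.
Hence if $S(x_j)$ and $S(x_l)$ are incomparable, both strictly contain $T$.

Let $p$ be the number of indices $j$ with $S(x_j)\supsetneq T$.
For such a $j$ and any $i\in S(x_j)\setminus T$, all private nodes of $C_i$ are parents of $x_j$ in $\G_\U$.
They lie outside the block, because $\{i\}$ is incomparable with $T$.
So the number of edges of $\G_\U$ with head in the block is at least
\[
9+\Big(6-\binom p2\Big)+p.
\]
For $p=0,\dots,4$, this equals $15,16,16,15,13$.
Hence $d(\U)\ge13r$.
The bound is attained by the unconditional dependence graph of the DAG obtained from $\D$ by inserting the edges $t_j\to x_j$ in every block.

Now let $\U$ be a BIC-limit, so that equality holds in every block.
Then $p=4$, the labels of the $x_j$ are pairwise incomparable, each $x_j$ has exactly one parent outside its block, and $a,a'$ have none.
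Thus $a$ and $a'$ have at most one parent each.
Both are therefore private, and they share the singleton label $T$.
Moreover, $S(x_j)=T\cup\{i_j\}$, where the $i_j$ are distinct and $C_{i_j}$ has exactly one private node.
The private nodes in blocks come in pairs with equal labels, so this node is one of $t_1,\dots,t_4$.
It follows that each $t_l$ forms a clique with one node from every block, and that these four cliques are disjoint.
All of their $4\binom{r+1}2$ edges are false.
\end{proof}

We close by showing that the failure also occurs for the random DAGs commonly used in simulations.
Let $\D(n,p)$ contain each edge $i\to j$ with $i<j$ independently with probability $p$.

\begin{thrm}
\label{thrm:random}
\leavevmode
\begin{enumerate}
\item For every $c>0$ there is $\epsilon>0$ such that, with probability tending to $1$ as $n\to\infty$, every BIC-limit of $\D(n,c/n)$ has at least $\epsilon n$ false edges.
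\item For fixed $0<p<1$, the probability that every BIC-limit of $\D(n,p)$ has a false edge is bounded away from zero, uniformly in $n\ge6$.
\end{enumerate}
\end{thrm}

\begin{proof}
The DAG of Example~\ref{ex:six} is the disjoint union of an oriented tree on five nodes and an isolated node.
In $\D(n,c/n)$, the number of components of each of these two types has expectation $\Theta(n)$.
Its variance is $O(n)$, because distinct overlapping sets cannot both be components, while for disjoint sets the two events are independent up to a factor $1+O(1/n)$.
By Chebyshev's inequality, for some $\epsilon>0$ and with probability tending to $1$, there are at least $2\epsilon n$ disjoint copies of the example, each a union of components.

Let $\U$ be a BIC-limit, and suppose that no false edge meets one of these copies.
Since $\U$ contains $\U^\D$, the copy is a union of components of $\U$, on which $\U$ agrees with $\U^\D$.
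Performing there the add move of Example~\ref{ex:six} preserves validity and lowers $d$, a contradiction.
So every copy meets a false edge.
An edge meets at most two copies, which proves (1).

For (2), consider the event that $[6]$ induces the DAG of Example~\ref{ex:six}, that node $7$ (if present) is a child of $1$, $2$ and $3$, and that each $j\ge8$ has a parent in $\{7,\dots,j-1\}$.
Its probability is at least
\[
p^7(1-p)^{11}\prod_{m\ge1}\big(1-(1-p)^m\big)>0.
\]
On this event, every node $j\ge7$ has label $\{1,2,3\}$ and is comparable with all other nodes.
Changing the label of node $4$ to $\{1,2\}$ again gives a valid graph with smaller $d$.
So $\U^\D$ is not a BIC-limit, and by Proposition~\ref{prop:least} every BIC-limit strictly contains it.
\end{proof}

\end{document}
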